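\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Matching the translated templates:\\
A superpolynomial lower bound for partial-matching Voronoi diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-squares matching of a template of $k$ points to distinct points of a set of $n$ points in the plane, where the template may be translated. The translations that share an optimal matching form the regions of the partial-matching Voronoi diagram. Rote showed in 2010 that a line passes through at most $k(n-k)+1$ regions, and left open whether the whole diagram has polynomial size. In this paper, we show that it does not: there are planar instances with $n^{\Omega(\log\log n)}$ regions. We view an optimal matching as a cell in an overlay of Voronoi diagrams, one for each template point, and describe large families of such cells by flows in planar networks. The networks are built by alternating two operations. The first raises the size and the number of cells to the same power while keeping the network narrow. The second uses the narrowness to gain further cells at little cost.
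\end{abstract}

\section{Introduction}
Finding the best occurrence of a small template in a larger object is a basic step in pattern recognition. For example, in point pattern matching we are given a template $B\subset\R^2$ of $k$ points and a picture $A\subset\R^2$ of $n\ge k$ points. The closeness of the translated template $B+t$ to the picture is measured by
\[
\min_{\mu}\ \sum_{b\in B}\|b+t-\mu(b)\|^2 ,
\]
where $\mu$ ranges over the one-to-one maps from $B$ to $A$. As $t$ moves, the optimal map changes, and the plane of translations is divided into convex regions. This subdivision is the \emph{partial-matching Voronoi diagram}. One can find the best translation by visiting all of its regions.

Although the definition is simple, the size of the diagram has remained unknown. \citet{Rote10} proved that a line passes through at most $k(n-k)+1$ regions, and raised the question of whether the total number of regions is polynomial. Later work gave upper bounds that are at least exponential in $k$ and lower bounds that are polynomial \citep{HJK13,BHJ18}.

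In this paper, we answer the question in the negative. We construct planar instances with $n^{\Omega(\log\log n)}$ regions. The bound holds for points in general position, and it carries over to every dimension $d\ge2$.

Our description of optimal matchings resembles an idea that \citet{SHT17} used to analyze classifiers based on shapelets. When many maximizations share one parameter, the list of their winning indices corresponds to a non-empty intersection of Voronoi regions, one region for each maximization. They count these intersections to bound a Gaussian complexity from above. A similar correspondence appears in our lower bound. Each template point chooses its best point of $A$ independently, and the shared parameter consists of the translation and a price for each point of $A$. An intersection whose choices use the points of $A$ in the right numbers is an optimal matching. So it suffices to exhibit one parameter in each of many such intersections. Our main work is a recursive construction of these parameters.

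\subsection{Related work}
When $k=n$, the optimal matching does not depend on the translation \citep{Zikan91}. For $k<n$, the closest earlier results are the bound of \citet{Rote10} along a line, the planar lower bound $\Omega(k^2(n-k)^2)$ \citep[see][]{HJK13,BHJ18}, and the planar upper bound $O(n^2k^{3.5}(e\ln k+e)^k)$ of \citet{BHJ18}. The last paper also finds a locally optimal translation in polynomial time. Diagrams of polynomial size exist if approximately optimal matchings are allowed \citep{AKK18}, or if the sum of squares is replaced by the maximum \citep{HJ14}. To our knowledge, no superpolynomial lower bound was known for the least-squares diagram in any fixed dimension.

Superpolynomial lower bounds are known for other parametric problems, notably for shortest paths \citep{Carstensen83}, even in planar graphs \citep{GR19}. There the parameter acts freely on the edge costs, and all the optima occur along one line. Rote's bound excludes such behavior here, because a translation acts only through the set of matched points.

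Several of our tools are classical. The relation between prices and constrained least-squares assignments is due to \citet{AHA98}. The language of flows and tensions is that of monotone networks \citep{Minty60}. Our sets of translations use different directions at widely separated scales, as in a construction of \citet{Szekeres41}. We draw planar graphs with some vertices at prescribed places, a problem studied by \citet{PW01}; we prove the crude versions that we need.

\section{Preliminaries}
Let $A$ and $B$ be finite sets of points in $\R^2$ with $|B|\le|A|$. A \emph{matching} is an injection $\mu:B\to A$, and its cost at a translation $t\in\R^2$ is
\[
C(\mu,t)=\sum_{b\in B}\|b+t-\mu(b)\|^2 .
\]
The function $C(\mu,t)-|B|\,\|t\|^2$ is affine in $t$. Hence the translations at which $\mu$ has minimum cost form a closed convex polygonal set. The distinct sets of this kind with non-empty interior are the \emph{regions} of $(A,B)$, and they cover the plane. In particular, if no matching is optimal at two of the translations $t_1,\dots,t_M$, then there are at least $M$ regions.

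During the construction we allow points to coincide, and we separate them at the end. We then describe $A$ by a set $V$ of \emph{sites}, where the site $v$ occurs in $n_v$ copies.

We order $\R^D$ lexicographically, with the first coordinate most significant. A \emph{state of depth $D$} is a tuple $t=(t_1,\dots,t_D)\in(\R^2)^D$. For $a\in\R^2$, we write
\[
\ip{t}{a}=(\ip{t_1}{a},\dots,\ip{t_D}{a})\in\R^D .
\]
The state $t$ stands for the vector $\sum_i\eta^it_i$ with a very small $\eta>0$, to be chosen last. For sets of states $U$ and $T$, the product $U\times T$ consists of the concatenations $(u,t)$, and $T^0$ consists of the single state of depth $0$. The \emph{height} of a point of $\R^2$ is its second coordinate.

\paragraph{Example: Matching without the one-to-one constraint}
Suppose that $\mu$ may be any map from $B$ to $A$. Then each $b$ chooses the point of $A$ nearest to $b+t$, and this choice is given by the Voronoi diagram of $A-b$. The regions are the cells of the overlay of these $k$ diagrams. Extending all bisectors to lines, as in \citet[Lemma 4]{SHT17}, shows that there are only polynomially many. Our lower bound is therefore caused by the one-to-one constraint alone.

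\section{Lower bounds on the number of regions}
In this section, we first express the one-to-one constraint through an overlay with a larger parameter, and then use this overlay to produce many regions.

\begin{defi}[The pattern of a translation and a price vector]
For $t\in\R^2$ and $\pi\in\R^V$, let $\theta_{t,\pi}:B\to V$ be given by
\[
\theta_{t,\pi}(b)=\argmin_{v\in V}\ \bigl(\|b+t-v\|^2+\pi(v)\bigr).
\]
We use this notation only when all the minimizers are unique.
\end{defi}

Up to a term independent of $v$, the minimized score is affine in $(t,\pi)$. So each $b$ defines a Voronoi diagram in the space of pairs $(t,\pi)$, and the patterns are the non-empty intersections of open regions of these diagrams. The next lemma is the standard duality certificate.

\begin{lemm}[{cf.\ \citealp{AHA98}}]\label{lemm:price}
Let $\pi\ge0$ and $\theta=\theta_{t,\pi}$. Suppose that $|\theta^{-1}(v)|\le n_v$ for every site $v$, with equality whenever $\pi(v)>0$. Then the optimal matchings at $t$ are exactly those that send every $b$ to a copy of $\theta(b)$.
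\end{lemm}

In our instances, only two sites compete for each template point. The template points then form the edges of a graph on the sites, and a change of pattern is a flow in this graph. Sites with positive price stay full, so they conserve the flow. The other sites are called terminals.

A natural way to get many patterns is to repeat a given family of patterns at $q$ distant translations, say in the vertical direction. To keep an edge responsive at each of them, we must push additional flow through it, and this flow has to come from new terminals. Done directly, this multiplies the number of terminals by about $q$ and gives only polynomial bounds. However, edges at disjoint ranges of height can share the same additional flow. The number of new terminals is thus governed by the \emph{width} of the graph, which we will make much smaller than its size.

\subsection{Main theorem}
Our main result rules out every polynomial bound.

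\begin{theo}\label{theo:main}
There is a constant $c_0>0$ such that, for every sufficiently large $n$, there are sets $A,B\subset\R^2$ with $|B|<|A|\le n$ whose partial-matching Voronoi diagram has at least
\[
n^{c_0\log\log n}
\]
regions. The same bound holds after any sufficiently small perturbation of the points.
\end{theo}

If we place $A$ and $B$ in a coordinate plane of $\R^d$, the component of $t$ orthogonal to that plane changes all costs equally. Hence the bound holds for every $d\ge2$. For $d=1$, the number of regions is polynomial by Rote's bound.

\subsection{Proof sketch}
We state the intermediate results here and derive Theorem~\ref{theo:main} from them. Full proofs of all the lemmas and of Theorem~\ref{theo:step} are in Section~\ref{sec:supp}.

\begin{defi}[Circuits]
Let $T$ be a finite non-empty set of states of depth $D$. A \emph{circuit over $T$} has a finite connected multigraph $G$ without loops and a set of pairwise non-adjacent vertices of degree one, called \emph{terminals}. Each terminal $v$ has a \emph{position} $a_v\in\R^2$, and its edge is called its \emph{lead}. Positions may coincide.

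For each $t\in T$, every vertex has a \emph{potential} $p_t(v)\in\R^D$, and every oriented edge $e$ has an integer \emph{flow} $f_t(e)$, which changes sign when $e$ is reversed. The \emph{tension} of $e=(v,w)$ is $\delta_t(e)=p_t(w)-p_t(v)$. We require the following.
\begin{enumerate}
\item[(C1)] Each $f_t$ is conserved at every vertex that is not a terminal.
\item[(C2)] Each terminal $v$ has $p_t(v)=\ip{t}{a_v}$, and its lead has an orientation in which the flow lies in $\{0,1\}$ for all $t$.
\item[(C3)] If $f_t(e)>f_{t'}(e)$, then $\delta_t(e)>\delta_{t'}(e)$.
\end{enumerate}
An edge is \emph{taut} if the converse of (C3) also holds for it. The \emph{amplitude} of the circuit is $\max_{t,e}|f_t(e)|$.
\end{defi}

\begin{defi}[Batteries]
A \emph{battery for $a\in\R^2$} is a circuit with two distinguished terminals $s$ and $s'$, called \emph{ports}, such that
\begin{enumerate}
\item[(B1)] $a_s=0$ and $a_{s'}=a$, and the leads of the ports always carry flow $0$;
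\item[(B2)] $s$ and $s'$ are joined by a specified path of taut edges, called the \emph{channel};
\item[(B3)] the graph $G+ss'$ is planar.
\end{enumerate}
The battery is \emph{$R$-remote} if all its other terminals have positions in $[R,\infty)^2$.
\end{defi}

The purpose of a battery is to be spliced into the lead of a terminal at position $a$. There it absorbs the large changes of $\ip{t}{a}$, while its channel still transmits one unit of flow in response to small changes.

\begin{defi}[Realizable sets of states]
Let $m\ge2$ be an integer. The set $T$ is \emph{$m$-realizable} if, for all $a\in\R^2$ and $R>0$, there is an $R$-remote battery for $a$ over $T$ with at most $m$ terminals, at most $m^3$ edges, and amplitude at most $m^3$.
\end{defi}

\begin{defi}[Layouts]
A \emph{layout} of a battery is a crossing-free drawing of its graph with polygonal edges such that
\begin{enumerate}
\item[(L1)] each terminal other than a port is drawn at the height of its position;
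\item[(L2)] $s$ is the unique lowest and the unique leftmost point, and $s'$ is the unique highest and the unique rightmost point.
\end{enumerate}
Its \emph{width} is the largest number of its closed segments that meet one horizontal line.
\end{defi}

Both of our operations add a circuit at a coarse scale to a battery at a fine scale. The following lemma says when this is possible.

\begin{lemm}[Superposition]\label{lemm:super}
Let $\calC$ be a battery for $a$ over $T$ with graph $G$, and put $\rho(e)=\max_t f_t(e)-\min_t f_t(e)$. Let $\calD$ be a circuit over $U$ whose graph $H$ contains a subdivision of $G$, in which the edge $e$ becomes a path $P_e$. Assume the following.
\begin{enumerate}
\item[(i)] Each terminal of $\calC$ is a terminal of $\calD$ with the same position, and its lead carries flow $0$ in $\calD$. The other terminals of $\calD$ lie outside the subdivision. The graph $H+ss'$ is planar.
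\item[(ii)] For each edge $e'$ of $P_e$ and all $u,u'\in U$ with $\delta_u(e')<\delta_{u'}(e')$, we have $f_{u'}(e')-f_u(e')\ge\rho(e)$. The inequality is strict if $e$ is in the channel.
\end{enumerate}
Then $H$, with the terminals of $\calD$, carries a battery for $a$ over $U\times T$. Its flow is $f_u+f_t$, where $f_t$ is routed along the paths $P_e$.
\end{lemm}

The first operation splices batteries into the leads of a battery, recursively. The numbers of states and of terminals are raised to the same power, but the width grows only additively.

\begin{lemm}[Nesting]\label{lemm:nest}
Let $T$ be $m$-realizable and let $l\ge0$. For all $a$ and $R>0$, there is an $R$-remote battery for $a$ over $T^l$ with at most $\max\{2,m^l\}$ terminals and amplitude at most $m^3+l$. It has a layout at heights at least $R$, with at most $8(l+1)m^{l+4}$ segments and width at most $8(l+1)m^4$.
\end{lemm}

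The second operation repeats all the states $q$ times in the vertical direction.

\begin{lemm}[Sweeping]\label{lemm:sweep}
Let $\calC$ be a battery for $a$ over $T$ with amplitude $c$, having a layout with $S$ segments and width $W$. Let $q\ge2$ be an integer, let $R>0$, and put
\[
U_q=\{(0,r)\in\R^2: r=0,\dots,q-1\},\qquad M=2(W+2)(2c+1)q .
\]
Then there is a battery for $a$ over $U_q\times T$ with $O(S^2)+M$ edges and amplitude at most $c+M$. Its terminals are those of $\calC$ and at most $M$ new ones, whose positions are $(2L,\pm L)$ for some $L\ge R$.
\end{lemm}

Combining the two operations improves the exponent relating states to terminals.

\begin{theo}\label{theo:step}
There is an integer $m_0\ge2$ with the following property. If $m\ge m_0$ and $T$ is $m$-realizable, then there is a $2m^{16}$-realizable set $T'$ with $|T'|=m^8|T|^{16}$.
\end{theo}

Finally, a battery can be turned into point sets of polynomial size.

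\begin{lemm}[Realization]\label{lemm:real}
Let $\calC$ be a battery for $a$ over $T$ with at most $N$ edges and amplitude at most $N$. Suppose that $t\mapsto\ip{t}{a}$ is injective on $T$. Then there are sets $A,B\subset\R^2$ with $|B|<|A|=O(N^{10})$ that have at least $|T|$ regions, also after any sufficiently small perturbation.
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $T_0$ consist of the state of depth $0$. A path with two edges and zero flow shows that $T_0$ is $m_0$-realizable. By Theorem~\ref{theo:step}, there are $m_j$-realizable sets $T_j$ with
\[
m_{j+1}=2m_j^{16},\qquad |T_{j+1}|=m_j^8\,|T_j|^{16}.
\]
Put $\lambda_j=\log_2m_j+1/15$. Then $\lambda_{j+1}=16\lambda_j$, and
\[
\frac{\log_2|T_{j+1}|}{\lambda_{j+1}}
=\frac{\log_2|T_j|}{\lambda_j}+\frac{\log_2m_j}{2\lambda_j}
\ge\frac{\log_2|T_j|}{\lambda_j}+\frac14 .
\]
Hence $|T_j|\ge m_j^{j/4}$.

For $a$ outside finitely many lines, the map $t\mapsto\ip{t}{a}$ is injective on $T_j$. So Lemma~\ref{lemm:real}, with $N=m_j^3$, gives an instance with at least $m_j^{j/4}$ regions, and $|A|\le m_j^{31}$ when $j$ is large.

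Given a large $n$, take the largest $j$ with $m_j^{31}\le n$. Then $n<m_{j+1}^{31}\le m_j^{527}$. Since $\log m_j=\Theta(16^j)$, we have $j=\Omega(\log\log n)$. The number of regions is at least $m_j^{j/4}\ge n^{j/2108}$.
\end{proof}

\section{Algorithm}
Algorithm~\ref{alg:battery} summarizes the recursion that produces the batteries. It uses the shear $Q(x,y)=(x,x+y)$, which moves the terminals created by a sweep into the remote quadrant. Because of this shear, every level of the recursion sweeps in a new direction. The final translations are therefore spread over many directions and scales, which is how the construction coexists with Rote's bound along lines.

\begin{algorithm}[ht]
\caption{Battery$(j,a,R)$}\label{alg:battery}
\begin{enumerate}
\item \textbf{Input}: a level $j\ge0$, a vector $a\in\R^2$, and $R>0$.
\item \textbf{If} $j=0$, \textbf{then return} a path with two edges and zero flow.
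\item Build a battery for $Q^{-1}a$ over $T_{j-1}^{16}$ by Lemma~\ref{lemm:nest}, calling Battery$(j-1,\cdot,\cdot)$ for each of its constituents.
\item Apply Lemma~\ref{lemm:sweep} with $q=m_{j-1}^8$.
\item Apply $Q$ to all positions and $Q^{-\top}$ to all components of all states.
\item \textbf{Output}: the resulting $R$-remote battery for $a$ over $T_j$.
\end{enumerate}
\end{algorithm}

\section{Conclusion}
We have shown that the partial-matching Voronoi diagram can have $n^{\Omega(\log\log n)}$ regions in the plane, so that its size is not polynomial. Consequently, no algorithm that visits all regions runs in polynomial time. We do not determine the exact growth rate, for which the known upper bound is far larger. Our result also leaves open whether the best translation can be found in polynomial time without constructing the diagram.

\section{Supplemental material}\label{sec:supp}
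We use two published facts about drawings. First, every plane triangulation has a crossing-free straight-line drawing with the same outer face \citep{Fary48}. Second, every simple planar graph with $N$ vertices and maximum degree at most four has a crossing-free drawing along the lines of a grid of area $O(N^2)$ \citep{Valiant81}.

\subsection{Proof of Lemma~\ref{lemm:price}}
\begin{proof}
Let $\mu$ be a matching, and let $v(b)$ be the site of $\mu(b)$. Since $\pi\ge0$,
\begin{align*}
C(\mu,t)&=\sum_b\bigl(\|b+t-v(b)\|^2+\pi(v(b))\bigr)-\sum_b\pi(v(b))\\
&\ge\sum_b\min_{v\in V}\bigl(\|b+t-v\|^2+\pi(v)\bigr)-\sum_{v\in V}n_v\pi(v).
\end{align*}
Equality forces $v(b)=\theta(b)$ for all $b$, because the minimizers are unique. Conversely, by the assumption on $|\theta^{-1}(v)|$, matchings with $v(b)=\theta(b)$ exist and attain equality.
\end{proof}

\subsection{Proof of Lemma~\ref{lemm:super}}
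\begin{proof}
Extend $f_t$ to $H$ by routing $f_t(e)$ along $P_e$ and putting $0$ elsewhere. Extend $p_t$ by linear interpolation along each $P_e$. Put $p_t(v)=\ip{t}{a_v}$ at the remaining terminals and $p_t(v)=0$ at all other remaining vertices. Define
\[
p_{(u,t)}=(p_u,p_t),\qquad f_{(u,t)}=f_u+f_t .
\]
Condition (C1) holds for both summands. By (i), one of the two summands vanishes identically on each lead, and both vanish on the leads of the ports. This gives (C2) and (B1), and (B3) is assumed.

To check (C3), suppose that $\delta_{(u,t)}(e')\le\delta_{(u',t')}(e')$. We show that $f_{(u,t)}(e')\le f_{(u',t')}(e')$. The lexicographic order gives $\delta_u(e')\le\delta_{u'}(e')$. If $e'$ lies outside the subdivision, the claim follows from (C3) for $\calD$. So let $e'$ lie on $P_e$, oriented in the same way as $e$. There are two cases.
\begin{itemize}
\item If $\delta_u(e')<\delta_{u'}(e')$, then (ii) gives
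\[
f_{u'}(e')-f_u(e')\ge\rho(e)\ge f_t(e)-f_{t'}(e).
\]
\item If $\delta_u(e')=\delta_{u'}(e')$, then $f_u(e')=f_{u'}(e')$ by (C3) for $\calD$, and $\delta_t(e')\le\delta_{t'}(e')$. As $\delta_t(e')$ is a fixed positive multiple of $\delta_t(e)$, (C3) for $\calC$ gives $f_t(e)\le f_{t'}(e)$.
\end{itemize}
This proves (C3).

Finally, let $e$ be in the channel and suppose that $\delta_{(u,t)}(e')<\delta_{(u',t')}(e')$. The inequality between the flows is then strict: by (ii) in the first case, and because $e$ is taut in the second. So the subdivided channel consists of taut edges, which is (B2).
\end{proof}

\subsection{Proof of Lemma~\ref{lemm:nest}}
\begin{proof}
We use induction on $l$, for all $a$ and $R$ simultaneously. For $l=0$, take a path with two edges and zero flow, drawn rising to the right at heights at least $R$.

Assume the statement for $l$. Since $T$ is $m$-realizable, there is an $(R+2)$-remote battery $\calC$ for $a$ over $T$ with at most $m$ terminals, at most $m^3$ edges, and amplitude at most $m^3$. We call it the parent, and denote its graph by $G$.

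For every terminal $v$ of the parent, including the ports, take a battery $\calC_v$ for $a_v$ over $T^l$ with a layout, as given by the induction hypothesis. We call these the children. We choose them one after another, each with a remoteness parameter that exceeds $R+2$ and all heights in the layouts chosen before. Thus their layouts occupy pairwise disjoint closed ranges of height.

Let $s_v,s'_v$ be the ports of $\calC_v$, and let $w$ be the neighbor of $v$ in $G$. Replace the lead $wv$ by an edge $ws_v$, the graph of $\calC_v$, and an edge $s'_vv$. Doing so for every $v$ gives a graph $H$. Its terminals are those of the parent and the terminals of the children other than their ports.

\emph{The layout.} Subdivide each edge of $G$ once, add the edge $ss'$, and extend the resulting simple planar graph to a triangulation with $ss'$ on the outer face. Draw it with straight lines. After an affine map, the outer vertices are $s=(0,0)$, $s'=(1,0)$ and $(1/2,1)$. Delete the added edges, and perturb the vertices horizontally so that their abscissae are distinct. We obtain a drawing of $G$ with at most $2m^3$ segments, none vertical, at heights in $[0,1]$. Its unique leftmost point is $s$ and its unique rightmost point is $s'$.

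Inside a segment of the lead of each terminal $v$, choose a short subsegment $J_v$. We choose them so that their projections to the $x$-axis are pairwise disjoint and contain no abscissa of a vertex. Label the end of $J_v$ that is nearer to $v$ along the lead by $s'_v$, and the other end by $s_v$. We now prescribe heights for at most $3m$ marked points:
\begin{itemize}
\item each terminal of the parent other than a port gets the height of its position;
\item the points $s_v$ and $s'_v$ get their heights in the layout of $\calC_v$.
\end{itemize}
Apply the homeomorphism $(x,y)\mapsto(x,y+\phi(x))$. Here $\phi$ realizes the prescribed heights, is affine between consecutive marked abscissae, and is constant beyond the first and the last of them. The image has at most $2m^3(3m+1)$ segments. It lies at heights at least $R+1$, since all prescribed heights are at least $R+2$. Each $J_v$ is still a single segment.

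Prolong the lead of $s$ by a segment going left and down to height $R$. Prolong the lead of $s'$ by a segment going right and up beyond all other heights. The drawing of the parent now satisfies (L2) and has at most $8m^4$ segments.

It remains to insert the children. Let $x=\ell(y)$ be the line through $J_v$, and let $x=\ell_0(y)$ be the line through the ports in the layout of $\calC_v$. Apply to that layout the map
\[
(x,y)\mapsto\bigl(\ell(y)+\varepsilon(x-\ell_0(y)),\,y\bigr).
\]
It preserves heights and sends the ports to the ends of $J_v$. Let $\alpha<\beta$ be the heights of these ports. Since they are the unique lowest and highest points of a polygonal drawing, there is a constant $K$ such that
\[
|x-\ell_0(y)|\le K\min\{y-\alpha,\beta-y\}
\]
on the layout. Hence, for small $\varepsilon>0$, the image lies in a parallelogram with diagonal $J_v$ that is as thin as we like. We may therefore replace each $J_v$ by this image without creating crossings. This is a drawing of $H$ satisfying (L1) and (L2). In particular, $H+ss'$ is planar.

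The drawing has at most
\[
8m^4+m\cdot8(l+1)m^{l+4}\le8(l+2)m^{l+5}
\]
segments. A horizontal line meets at most one child, so the width is at most $8m^4+8(l+1)m^4=8(l+2)m^4$.

\emph{The battery.} We define a circuit $\calD$ on $H$ over $T^l$. In the state $u$, each child has its own potentials and flows. Each terminal $v$ of the parent has potential $\ip{u}{a_v}$, and the other vertices of the parent have potential $0$. The edges outside the children carry flow $0$. They also have tension $0$, because $p_u(s_v)=0$ and $p_u(s'_v)=\ip{u}{a_v}$. The flow is conserved at $s_v$ and $s'_v$ by (B1). Thus $\calD$ is a circuit.

The graph $H$ contains a subdivision of $G$ in which the lead of $v$ runs through the channel of $\calC_v$. Condition (i) of Lemma~\ref{lemm:super} holds by construction.

Condition (ii) is vacuous on edges of tension $0$. So let $e'$ lie in the channel of the child inserted into a lead $e$, and let $\delta_u(e')<\delta_{u'}(e')$. Since $e'$ is taut and flows are integers, $f_{u'}(e')-f_u(e')\ge1$. On the other hand, $\rho(e)\le1$ by (C2). If $e$ is in the channel of the parent, then it is the lead of a port, and $\rho(e)=0$. This proves (ii).

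Lemma~\ref{lemm:super} now gives an $R$-remote battery for $a$ over $T^l\times T=T^{l+1}$. Its flows are bounded by $m^3$ outside the children and by $m^3+l+1$ inside them. It has at most $m+m(\max\{2,m^l\}-2)\le m^{l+1}$ terminals.
\end{proof}

\subsection{Proof of Lemma~\ref{lemm:sweep}}
\begin{proof}
Prolong the lead of $s$ by a segment going left and ending at height $0$. Prolong the lead of $s'$ by a segment going right and ending at the height of $a$. By (L2), no crossing arises. Now every terminal, including the ports, is drawn at the height of its position. There are $S+2$ segments, and each horizontal line meets at most $W'=W+2$ of them.

\emph{Covering by rising paths.} Consider the closed height intervals of the non-horizontal segments. No height lies in more than $W'$ of them. Coloring them greedily in the order of their lower ends, we divide them into $W'$ classes, each consisting of pairwise disjoint intervals.

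Choose a point $o^-$ below the drawing and a point $o^+$ above it, both with abscissa strictly between those of the ports. For each class, form a polygonal path from $o^-$ to $o^+$ that traverses the segments of the class upwards, in order of height, with straight connections between them. The height increases strictly along each of these $W'$ paths.

The union of the drawing and the paths consists of $O(S)$ segments. Put a vertex at every endpoint and every crossing, and merge overlapping pieces. This gives a plane graph $H_0$ with $O(S^2)$ edges. Each of its non-horizontal edges lies on at least one of the paths. Its leftmost and rightmost points are still the ports.

At each terminal of $\calC$, attach a pendant edge, and let the new leaf take over the role of that terminal. Put $\kappa=2c+1$, and choose $L\ge R$ larger than the absolute values of all heights in $H_0$. Attach $W'\kappa(q-1)$ new terminals with position $(2L,-L)$ to $o^-$. Attach equally many with position $(2L,L)$ to $o^+$. The resulting graph $H$ contains a subdivision of the graph of $\calC$, and $H+ss'$ is planar.

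\emph{The coarse circuit.} In the state $(0,r)$, give a vertex of $H_0$ at height $y$ the potential $ry$, and give the terminals the potentials required by (C2). Send $\kappa r$ units upwards along each of the $W'$ paths. Supply them through the first $W'\kappa r$ leads at $o^-$, and remove them through the first $W'\kappa r$ leads at $o^+$, one unit per lead. Then (C1) and (C2) hold. There are three kinds of edges.
\begin{itemize}
\item The horizontal edges of $H_0$ and the pendant edges of the old terminals have flow $0$ and tension $0$.
\item A non-horizontal edge of $H_0$, oriented upwards, has a tension that increases strictly with $r$. Its flow increases by at least $\kappa$ when $r$ increases by one.
\item A new lead, oriented towards $o^-$ or away from $o^+$, has a strictly increasing tension by the choice of $L$, and a non-decreasing flow.
\end{itemize}
So (C3) holds, and we have a circuit $\calD$ over $U_q$ with amplitude at most $M$.

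Condition (i) of Lemma~\ref{lemm:super} holds by construction. The subdivision uses only edges of the first two kinds, and $\rho(e)\le2c<\kappa$ for every edge $e$ of $\calC$. Hence (ii) holds, always with strict inequality. Lemma~\ref{lemm:super} gives the required battery.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:step}}
\begin{proof}
Let $q=m^8$ and $Q(x,y)=(x,x+y)$. Obtain $T'$ from $U_q\times T^{16}$ by applying $Q^{-\top}$ to every component of every state. Then $|T'|=m^8|T|^{16}$. Note that $T'$ is defined without reference to $a$ or $R$.

Given $a$ and $R$, apply Lemma~\ref{lemm:nest} with $l=16$ and the vector $Q^{-1}a$. We get an $R$-remote battery with at most $m^{16}$ terminals and amplitude $O(m^3)$. Its layout has $O(m^{20})$ segments and width $O(m^4)$.

Next apply Lemma~\ref{lemm:sweep}, in which
\[
M=O(m^4\cdot m^3\cdot m^8)=O(m^{15}).
\]
The result has at most $m^{16}+O(m^{15})$ terminals, $O(m^{40})$ edges, and amplitude $O(m^{15})$. All implied constants are absolute. So, if $m_0$ is large enough, the first quantity is at most $2m^{16}$, and the other two are at most $(2m^{16})^3$.

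Finally, apply $Q$ to all positions. Since $\ip{Q^{-\top}z}{Qw}=\ip{z}{w}$, the same potentials and flows form a battery for $a$ over $T'$. The map $Q$ sends $[R,\infty)^2$ into itself. It sends the new positions $(2L,-L)$ and $(2L,L)$ to $(2L,L)$ and $(2L,3L)$. Thus the battery is $R$-remote.
\end{proof}

\subsection{Proof of Lemma~\ref{lemm:real}}
\begin{proof}
The tensions along the channel sum to $\ip{t}{a}$. So any two states give different tensions to some taut edge. Hence \emph{the flows $f_t$, $t\in T$, are pairwise distinct}. From now on we use only this property, planarity, and the circuit axioms.

\emph{Real potentials and small degrees.} Apply the linear map $(z_1,\dots,z_D)\mapsto\sum_i\eta^iz_i$ to all states and potentials. For small $\eta>0$, it keeps the states distinct and preserves the finitely many strict inequalities in (C3). We may thus assume that $T\subset\R^2$ and that the potentials are real.

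Now (C3) survives every sufficiently small change of the potentials. We perturb the positions of the terminals, together with their potentials, so that their abscissae are distinct and their heights are distinct.

Next, fix a plane embedding. Replace each non-terminal vertex $v$ of degree $g$ by a path $v_1,\dots,v_g$, whose vertices take one old edge each, in cyclic order. Conservation determines the flows on this path, and they are at most $c:=N^2$ in absolute value. For a small $\eta'>0$, put
\[
p_t(v_1)=p_t(v),\qquad p_t(v_{i+1})=p_t(v_i)+\eta'f_t(v_i,v_{i+1}).
\]
Then (C3) holds on the new edges by definition, and on the old edges because $\eta'$ is small. The graph is now simple and planar, with $O(N)$ vertices and maximum degree at most three.

\emph{A drawing with the terminals at their positions.} Take a crossing-free drawing with $O(N^2)$ axis-parallel segments. Prolong the leads by short horizontal pieces so that the terminals have distinct abscissae. Between each two consecutive terminal abscissae, choose a thin vertical strip containing no endpoint of a segment.

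These strips cut the drawing into parts with one terminal each. Translate each part vertically so that its terminal gets the height of its position. In each strip, reconnect every cut horizontal segment by a horizontal, a vertical and a horizontal piece. If the right side has moved up relative to the left side, let higher segments turn further to the left; otherwise let them turn further to the right. Then no crossing arises.

The terminals now have distinct heights. Repeat the cutting and translating with the two axes exchanged. This puts every terminal exactly at its position. Each of the two passes multiplies the number of segments by $O(N)$, so there are $O(N^4)$ segments.

Let $X$ and $Y$ be the sets of abscissae and heights of their endpoints. Let $V$ consist of the points of the grid $X\times Y$ that lie on the drawing, so that $|V|=O(N^8)$. Subdivide the edges at these points, keeping the flows and interpolating the potentials linearly. We obtain a circuit with vertex set $V$ in which every edge joins two consecutive points on a grid line. The midpoint of such an edge has exactly two nearest points in $X\times Y$, namely the ends of the edge.

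\emph{The point sets.} Let $A$ have the sites $V$, with multiplicities
\[
n_v=\begin{cases}2c&\text{if $v$ is a terminal},\\ c\deg(v)&\text{otherwise.}\end{cases}
\]
Put $K_v=0$ for terminals and $K_v=K$ for the other sites, where $K>p_t(v)-\ip{t}{v}$ for all $t$ and $v$. For a small $\varepsilon>0$, define the prices
\[
\pi_t(v)=2\varepsilon\bigl(\ip{t}{v}-p_t(v)+K_v\bigr).
\]
They vanish at the terminals by (C2), and they are positive at all other sites. For every point $b$,
\begin{equation}\label{eq:score}
\|b+\varepsilon t-v\|^2+\pi_t(v)
=\|b-v\|^2+2\varepsilon\bigl(K_v-p_t(v)\bigr)+2\varepsilon\ip{t}{b}+\varepsilon^2\|t\|^2 ,
\end{equation}
where the last two terms do not depend on $v$.

Fix an orientation $e=(v,w)$ of each edge, and let $i\in\{-c+1,\dots,c\}$. By (C3), there is a real number $\gamma_{e,i}$ such that
\[
f_t(e)\ge i\ \Rightarrow\ \delta_t(e)>\gamma_{e,i},
\qquad
f_t(e)<i\ \Rightarrow\ \delta_t(e)<\gamma_{e,i}.
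\]
Let $b_{e,i}$ be the point $b$ on the line through $v$ and $w$ with
\begin{equation}\label{eq:place}
\|b-w\|^2-\|b-v\|^2=2\varepsilon(\gamma_{e,i}+K_v-K_w).
\end{equation}
The template $B$ consists of all the points $b_{e,i}$. We have
\[
|B|=c\sum_{v\in V}\deg(v)<|A|=O(N^{10}).
\]

\emph{The patterns.} As $\varepsilon\to0$, the point $b_{e,i}$ tends to the midpoint of $e$. So, for small $\varepsilon$ and all $t\in T$, only $v$ and $w$ can minimize \eqref{eq:score} for this point. By \eqref{eq:place}, the score of $w$ minus the score of $v$ equals $2\varepsilon(\gamma_{e,i}-\delta_t(e))$. Therefore the pattern $\theta_t:=\theta_{\varepsilon t,\pi_t}$ is well defined, and
\[
\theta_t(b_{e,i})=\begin{cases}w&\text{if }f_t(e)\ge i,\\ v&\text{if }f_t(e)<i.\end{cases}
\]
Thus $c+f_t(e)$ of the template points of $e$ choose $w$, and $c-f_t(e)$ choose $v$.

By (C1), each non-terminal site $v$ is chosen exactly $c\deg(v)=n_v$ times. Each terminal is chosen at most $2c$ times. By Lemma~\ref{lemm:price}, the optimal matchings at $\varepsilon t$ are exactly those that follow $\theta_t$. The pattern $\theta_t$ determines $f_t$, and the flows are pairwise distinct. Hence no matching is optimal at two of the translations $\varepsilon t$, $t\in T$.

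There are finitely many matchings, and their costs depend continuously on the points. So a matching that is not optimal at $\varepsilon t$ remains non-optimal there after any sufficiently small perturbation of $A$ and $B$. We perturb once to make all the points distinct. The resulting sets, and all sufficiently small perturbations of them, have at least $|T|$ regions.
\end{proof}

\end{document}
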